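# A Short Proof of Global Stability in Stochastic Optimal Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamihigashi (2007) proved that, in a concave one-sector growth model with i.i.d. shocks and possibly unbounded utility, the density of optimal output converges geometrically to a unique invariant density in a weighted $L^1$ norm. We give a short, self-contained proof that uses no irreducibility, aperiodicity, small sets, or ergodic theorem. We keep his conditions on utility, on finiteness of the value function, and on productivity near zero and infinity. We also keep his requirement that production be continuously differentiable with a strictly positive derivative in the shock. Of his assumption on the shock distribution we retain only the existence of a density, whose support need not be an interval. His theorems on the Euler equation and on the existence of an invariant distribution are reproved along the way.

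*JEL Classification:* C61; C62; O41

*Keywords:* Stochastic growth; Euler equation; Monotone Markov processes; Geometric ergodicity

## 1 Introduction

Brock and Mirman (1972) showed that optimal growth under bounded shocks leads to a unique stochastic steady state. Stachurski (2002), Nishimura and Stachurski (2005), and Zhang (2007) treated unbounded shocks. Kamihigashi (2007) covered both cases at once and allowed utility to be unbounded above and below. He obtained three theorems: the Euler equation, the existence of an invariant distribution, and geometric convergence of the output density. The last of these rests on the other two.[^1]

The hard part of his stability proof is to show that the process mixes. He constructs a continuous minorant of the transition density, follows the support of the output density through time, and locates the fixed points of the best and worst transition maps. He then verifies irreducibility, aperiodicity, and petiteness in order to apply Meyn and Tweedie (1996). The short proof of Harris's theorem by Hairer and Mattingly (2011) can replace that last citation, but it still requires a minorization on a large compact set, so the analysis of supports remains. We know of no earlier proof of the theorem that avoids such a step.

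The purpose of this paper is to remove it. If distributions failed to merge, the points where their distribution functions stay furthest apart would form a compact set. We show that output could never rise from the smallest point of this set and never fall from the largest. The Euler equation excludes this in one line. Two norm inequalities then turn the merging of distribution functions into geometric convergence of densities.

Since the argument never asks which states can be reached, it also gives more. Kamihigashi assumes that the shock density is supported on an interval and has a continuous minorant that is strictly positive in its interior. His Section 5 leaves open the case of other supports. Under his remaining assumptions, our proof applies to every density.

Several ingredients are borrowed.

- The Lyapunov function is Kamihigashi's, extending that of Nishimura and Stachurski (2005). Appendix A follows the plan of his proof of the Bellman equation, with shortcuts.
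- The comparison of the Euler equation at two points goes back to Brock and Mirman (1972, Lemma 3.4) and appears in Kamihigashi's Lemma C.6.
- Inverse maps are a classical tool for monotone processes (Dubins and Freedman, 1966; Brock and Mirman, 1972). Maximum principles have been used to prove uniqueness of stationary measures for random circle maps (Deroin et al., 2007). Our passage to the limit resembles that of Barles and Souganidis (1991).
- Combining a drift inequality with a compactness property, in place of small sets, is the approach of Guibourg et al. (2011).

The closest results to our extremal step are the stability theorems for monotone processes of Hopenhayn and Prescott (1992), Zhang (2007), Kamihigashi and Stachurski (2014, 2026), and Kamihigashi et al. (2026). They concern weak or Kolmogorov-type convergence rather than convergence of densities, and we use none of them. Our contribution is the direct extremal argument and the proof of the full theorem built on it. We assume only textbook measure theory and elementary properties of concave functions.

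Section 2 sets out the model and the Euler equation. Sections 3 and 4 treat existence and stability, each beginning with a lemma on one-dimensional Markov processes. Section 5 concludes, and the appendices contain the proofs.

[^1]: Numbered references to Kamihigashi (2007) follow the version dated May 29, 2006. Our Theorems 2.1, 3.1, and 4.1 contain his theorems with the same numbers. His auxiliary lemmas on general Markov processes are neither used nor reproved.

## 2 The Model

Given non-random $y_0\ge 0$ and $\beta\in(0,1)$, a planner maximizes $E\sum_{t=0}^\infty\beta^tu(c_t)$ subject to

$$c_t+k_{t+1}=y_t,\qquad c_t,k_{t+1}\ge0,\qquad y_{t+1}=f(k_{t+1},z_{t+1}). \tag{2.1}$$

A process satisfying (2.1) is *feasible* if each $c_t$ is a Borel function of $z_1,\dots,z_t$. Let $v(y)$ be the supremum of the objective over feasible processes from $y_0=y$. A policy function $k$ is *optimal* if the rule $k_{t+1}=k(y_t)$ generates a feasible process attaining $v(y_0)$ for every $y_0\ge0$. Throughout, "increasing" and "decreasing" are meant weakly, and subscripts on $f$ denote partial derivatives.

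The following five assumptions are Kamihigashi's.

**Assumption 2.1.** The function $u:\mathbb R_+\to[-\infty,\infty)$ is continuous, strictly increasing, and strictly concave. It is $C^1$ on $\mathbb R_{++}$, and $u'(c)\to\infty$ as $c\downarrow0$.

**Assumption 2.2.** The function $f:\mathbb R_+^2\to\mathbb R_+$ is Borel in its second argument. For each $\zeta\ge0$, $f(\cdot,\zeta)$ is continuous, increasing, concave, $C^1$ on $\mathbb R_{++}$, and zero at zero.

**Assumption 2.3.** The shocks $z_1,z_2,\dots$ are independent copies of a random variable $z\ge0$, and $Ef_1(x,z)>0$ for some $x>0$.

**Assumption 2.4.** Let $\bar c_0(y)=y$ and $\bar c_{t+1}(y)=f(\bar c_t(y),z_{t+1})$. For every $y\ge0$,
$$\bar v(y)\equiv E\sum_{t=0}^\infty\beta^tu(\bar c_t(y))_+<\infty .$$

**Assumption 2.5.** For every $y>0$, $v(y)>-\infty$.

**Theorem 2.1.** *Under Assumptions 2.1–2.5, $v$ is strictly increasing, strictly concave, and $C^1$ on $\mathbb R_{++}$, and*

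$$v(y)=\max_{0\le x\le y}\{u(y-x)+\beta Ev(f(x,z))\}\qquad(y\ge0). \tag{2.2}$$

*There is exactly one optimal policy function $k$. Both $k$ and $c(y)\equiv y-k(y)$ are continuous and strictly increasing. For $y>0$, we have $0<k(y)<y$, $v'(y)=u'(c(y))$, and*[^2]

$$u'(c(y))=\beta E\big[u'(c(f(k(y),z)))\,f_1(k(y),z)\big]. \tag{2.3}$$

*Proof.* See Appendix A. □

[^2]: If $f(x,\zeta)=0$ for one $x>0$, then $f(\cdot,\zeta)\equiv0$, and we read the resulting product $\infty\cdot0$ as zero. The factor $\beta$ is omitted from (2.15) in the 2006 version of Kamihigashi's paper but is present in his proofs that use it.

## 3 Existence of an Invariant Distribution

With $m(y,\zeta)=f(k(y),\zeta)$, optimal output follows

$$y_{t+1}=m(y_t,z_{t+1}). \tag{3.1}$$

The next two assumptions keep it away from infinity and from zero. Together they are Kamihigashi's Assumptions 3.2–3.5. We do not need his Assumption 3.1, joint continuity of $f$.

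**Assumption 3.1.** $Ef(\hat x,z)<\infty$ for some $\hat x>0$, and $\lim_{x\uparrow\infty}Ef_1(x,z)<1$.

**Assumption 3.2.** $Ef_1(\tilde x,z)^{-\tilde r}<\infty$ for some $\tilde x,\tilde r>0$, and $\lim_{x\downarrow0}E\ln[\beta f_1(x,z)]>0$.

Assumption 3.2 gives $f_1(\tilde x,z)>0$ almost surely. After discarding a null set of shock values, we may therefore regard $m$ as a Borel map $\mathbb R_{++}\times Z\to\mathbb R_{++}$, where $z\in Z$ almost surely.

For any such map, let $Q(y,\cdot)$ be the distribution of $m(y,z)$, and write
$$Qh(y)=Eh(m(y,z)),\qquad \mu Q=\int Q(y,\cdot)\,\mu(dy).$$
An *invariant distribution* is a probability measure $\pi$ on $\mathbb R_{++}$ with $\pi Q=\pi$. In particular, it puts no mass at zero. A *Lyapunov function* is a continuous $V:\mathbb R_{++}\to\mathbb R_+$ such that, for some $\lambda\in[0,1)$ and $\alpha\ge0$,

$$\lim_{y\downarrow0}V(y)=\lim_{y\uparrow\infty}V(y)=\infty,\qquad QV\le\lambda V+\alpha. \tag{3.2}$$

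Put $\tilde V=V+1$, $L=1+\alpha/(1-\lambda)$, and $C=1+L$. Iterating (3.2) gives

$$Q^t\tilde V\le\lambda^t\tilde V+L\le C\tilde V\qquad(t\ge0). \tag{3.3}$$

**Lemma 3.1.** *Let $m:\mathbb R_{++}\times Z\to\mathbb R_{++}$ be Borel, and continuous in its first argument. If (3.1) has a Lyapunov function $V$, then it has an invariant distribution $\pi$ with $\int\tilde V\,d\pi<\infty$.*

*Proof.* See Appendix B. □

**Theorem 3.1.** *Under Assumptions 2.1–2.5, 3.1, and 3.2, there is $s\in(0,1)$ such that*

$$V(y)=u'(c(y))^s+y \tag{3.4}$$

*is a Lyapunov function for optimal output, and an invariant distribution exists.*

*Proof.* See Appendix B. □

## 4 Global Stability

For a finite signed measure $\mu$ on $\mathbb R_{++}$ with variation measure $|\mu|$, let
$$\|\mu\|_1=|\mu|(\mathbb R_{++}),\qquad \|\mu\|_V=\int\tilde V\,d|\mu|.$$

**Lemma 4.1.** *Let $m:\mathbb R_{++}\times Z\to\mathbb R_{++}$ be Borel, and continuous and increasing in its first argument. Suppose that*

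*(i) the process (3.1) has a Lyapunov function $V$;*

*(ii) the map $y\mapsto Q(y,\cdot)$ is continuous in $\|\cdot\|_1$;*

*(iii) there are no $a,b$ with $0<a\le b<\infty$ such that $m(a,z)\le a$ and $m(b,z)\ge b$ almost surely.*

*Then there is exactly one invariant distribution $\pi$, and for some $\rho\in(0,1)$ and $R>0$,*

$$\|Q^t(y,\cdot)-\pi\|_V\le R\rho^t\,\tilde V(y)\qquad(y>0,\ t\ge0). \tag{4.1}$$

*Proof.* See Appendix C. □

Condition (iii) says that the economy does not have both a poverty trap $(0,a]$ and an affluence trap $[b,\infty)$ with $a\le b$. It involves a single period, and in the growth model it follows from (2.3). Condition (ii) follows from the next two assumptions.

**Assumption 4.1.** The shock $z$ has a density $\phi$.

**Assumption 4.2.** On $\mathbb R_{++}^2$, $f$ is $C^1$ and $f_2>0$.

Each is weaker than Kamihigashi's assumption with the same number. Under them, $y_t$ has a density $g_t^{y_0}$ for $t\ge1$ and $y_0>0$ (Lemma C.3). An *invariant density* is the density of an invariant distribution. Densities that agree almost everywhere are identified.

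**Theorem 4.1.** *Under Assumptions 2.1–2.5, 3.1, 3.2, 4.1, and 4.2, (i) the function $V$ in (3.4) satisfies (3.2); (ii) there is exactly one invariant density $g^*$; and (iii) for some $\rho\in(0,1)$ and $R>0$,*

$$\int|g_t^{y_0}(y)-g^*(y)|\,\tilde V(y)\,dy\le R\rho^t\,\tilde V(y_0)\qquad(y_0>0,\ t\ge1).$$

*Proof.* See Appendix C. □

## 5 Concluding Remarks

Under the assumptions of Theorem 4.1, the Euler equation does two things. It supplies a Lyapunov function, and it rules out a pair of traps. Monotonicity and continuity of the transition law do the rest, which is why the support of the shock density plays no role.

The method has two limitations. Like Kamihigashi's proof, it gives no numerical value for $\rho$. It also relies on the total order of the real line, so it does not apply as it stands to several sectors or to correlated shocks.

## Appendix A Proof of Theorem 2.1

By Assumption 2.2, $f$ is jointly Borel. Every feasible process from $y$ satisfies $c_t\le y_t\le\bar c_t(y)$, so Assumption 2.4 justifies the uses of Fubini's theorem below. One-sided derivatives are written $v'_\pm$.

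**Lemma A.1.** *The function $v$ is concave and strictly increasing. On $\mathbb R_{++}$ it is finite and $v'_+\ge u'$. Along any feasible process, $\beta^tE[v(y_t)_+]$ is finite and tends to zero.*

*Proof.* Take a weighted average of the capital stocks of two feasible processes. By concavity of $f(\cdot,\zeta)$, the result is feasible from the averaged initial output and permits at least the averaged consumption. Hence $v$ is concave. Finiteness follows from Assumptions 2.4 and 2.5.

Let $y,h>0$. Adding $h$ to $c_0\le y$ raises any finite value of the objective by at least $u(y+h)-u(y)$. Thus $v(y+h)-v(y)\ge u(y+h)-u(y)$. This gives $v'_+\ge u'$ and, since $v\ge v(0)$, strict monotonicity.

Finally, $\bar v$ is increasing and dominates the positive part of $v$. Since the shocks are i.i.d.,
$$\beta^tE[v(y_t)_+]\le\beta^tE\bar v(\bar c_t(y_0))=E\sum_{i\ge t}\beta^iu(\bar c_i(y_0))_+\to0.\qquad\square$$

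Define $H(x)=Ev(f(x,z))$ and $w(x,y)=u(y-x)+\beta H(x)$. By Lemma A.1, $H$ is concave, increasing, and less than $\infty$. Once $z_1$ is fixed, the remainder of a feasible process is feasible from $f(k_1,z_1)$. Conditioning on $z_1$ therefore shows that every feasible process from $y$ satisfies

$$E\sum_{t=0}^\infty\beta^tu(c_t)\le w(k_1,y). \tag{A.1}$$

In particular, $-\infty<v(y)\le u(y)+\beta H(y)$ for $y>0$, so $H$ is finite on $\mathbb R_{++}$. The difference quotients of the concave function $v(f(\cdot,z))$ are monotone and integrable, so monotone convergence gives

$$H'_\pm(x)=E[v'_\pm(f(x,z))f_1(x,z)]\qquad(x>0). \tag{A.2}$$

**Lemma A.2.** *For $y>0$, $w(\cdot,y)$ has a unique maximizer $k(y)$ on $[0,y]$, and $0<k(y)<y$. With $k(0)=0$, both $k$ and $c(y)=y-k(y)$ are increasing and continuous.*

*Proof.* By (A.2), $H'_+(x)\ge E[u'(f(x,z))f_1(x,z)]$. As $x\downarrow0$, the integrand increases to $\infty$ with strictly positive probability, by Assumptions 2.1–2.3. Hence the slope of $w(\cdot,y)$ tends to $\infty$ at $0$. It tends to $-\infty$ at $y$ by Assumption 2.1. Since $w(\cdot,y)$ is concave on $[0,y]$ and strictly concave inside, it has a unique maximizer, which is interior and satisfies

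$$\beta H'_+(k(y))\le u'(c(y))\le\beta H'_-(k(y)). \tag{A.3}$$

For any $y,\hat y>0$ with $k(y)<k(\hat y)$, (A.3) and concavity of $H$ give $u'(c(\hat y))\le u'(c(y))$, that is, $c(y)\le c(\hat y)$. So $k$ and $c$ never move in opposite directions. As their sum is $y$, both are increasing and 1-Lipschitz. □

We now complete the proof. By (A.1), $v(y)\le u(c(y))+\beta Ev(f(k(y),z))$ for all $y\ge0$. Iterating along the process generated by $k$ gives
$$v(y_0)\le\sum_{t<T}\beta^tEu(c_t)+\beta^TE[v(y_T)_+].$$
Letting $T\to\infty$ and using Lemma A.1 shows that $k$ is optimal. Because it is optimal from every initial output, its value from $y$ equals $w(k(y),y)$. This proves (2.2). By (A.1), every optimal process from $y$ has $k_1=k(y)$, so the optimal policy function is unique.

Fix $y>0$. For $\eta$ near $y$, (2.2) gives $v(\eta)\ge u(\eta-k(y))+\beta H(k(y))$, with equality at $\eta=y$. Hence $v'_-(y)\le u'(c(y))\le v'_+(y)$, and concavity forces equality (the argument of Benveniste and Scheinkman, 1979). Thus $v'=u'\circ c$, which is continuous. By (A.2), $H$ is differentiable, and (A.3) becomes $u'(c(y))=\beta H'(k(y))$, which is (2.3).

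This equation shows that $k(y)$ determines $c(y)$, and hence $y$. So $k$ is strictly increasing. Optimal consumption processes from different initial outputs have different values, so they differ with strictly positive probability at some date. Averaging them as in Lemma A.1 shows that $v$ is strictly concave. Therefore $c$ is strictly increasing. □

## Appendix B Proofs of Section 3 Results

### B.1 Proof of Lemma 3.1

This is the Krylov–Bogolyubov argument. Let $\mu_n=n^{-1}\sum_{t<n}Q^t(1,\cdot)$. By (3.3), $\int\tilde V\,d\mu_n\le C\tilde V(1)$. The sublevel sets of $V$ are compact in $\mathbb R_{++}$, so $\{\mu_n\}$ is tight. By Prokhorov's theorem, a subsequence converges weakly to a probability measure $\pi$ on $\mathbb R_{++}$, and $\int\tilde V\,d\pi\le C\tilde V(1)$ by truncation.

If $h$ is bounded and continuous, so is $Qh$, and $|\int(Qh-h)\,d\mu_n|\le2\sup|h|/n$. Hence $\pi Q=\pi$. □

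### B.2 Proof of Theorem 3.1

For $y>0$, define the random variables
$$\Gamma(y)=\beta f_1(k(y),z),\qquad A(y)=\frac{v'(m(y,z))}{v'(y)}.$$
Then $\Gamma(y)$ is decreasing in $y$, and the Euler equation reads

$$E[\Gamma(y)A(y)]=1. \tag{B.1}$$

By Assumption 3.2 and $k(y)<y$, there is $\tilde y>0$ with $E\Gamma(\tilde y)^{-\tilde r}<\infty$ and $E\ln\Gamma(\tilde y)>0$. As $r\downarrow0$, $(\Gamma(\tilde y)^{-r}-1)/r$ decreases to $-\ln\Gamma(\tilde y)$. By monotone convergence, $E\Gamma(\tilde y)^{-r}<1$ for some $r>0$.

Let $s=r/(1+r)$ and $W=(v')^s$. For $y\le\tilde y$, the weighted arithmetic–geometric mean inequality gives
$$A(y)^s=[\Gamma(y)A(y)]^s[\Gamma(y)^{-r}]^{1-s}\le s\,\Gamma(y)A(y)+(1-s)\Gamma(\tilde y)^{-r}.$$
Taking expectations and using (B.1), we get $QW(y)\le\lambda_1W(y)$, where $\lambda_1=s+(1-s)E\Gamma(\tilde y)^{-r}<1$. For $y\ge\tilde y$, monotonicity gives $QW(y)\le QW(\tilde y)\le W(\tilde y)$. Thus $QW\le\lambda_1W+W(\tilde y)$ everywhere.

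By Assumption 3.1, there is $\bar x>0$ with $\lambda_2\equiv Ef_1(\bar x,z)<1$. Concavity gives
$$Em(y,z)\le Ef(y,z)\le\lambda_2y+Ef(\bar x,z).$$
The last term is finite because $f(\bar x,z)\le\max\{1,\bar x/\hat x\}f(\hat x,z)$.

Adding the two bounds, and noting that $v'(y)\ge u'(y)\to\infty$ as $y\downarrow0$, shows that $V(y)=W(y)+y$ satisfies (3.2). Lemma 3.1 now applies. □

## Appendix C Proofs of Section 4 Results

### C.1 Proof of Lemma 4.1

Let $B$ be the set of signed measures $\mu$ on $\mathbb R_{++}$ with total mass zero and $\|\mu\|_V\le1$. For a finite signed measure $\mu$ and $x\in[0,\infty]$, write
$$F_\mu(x)=\mu(\{y\in\mathbb R_{++}:y\le x\}),\qquad\kappa(\mu)=\sup_x|F_\mu(x)|.$$
Since $|\mu Q^t|\le|\mu|Q^t$, (3.3) gives

$$\|\mu Q^t\|_V\le\lambda^t\|\mu\|_V+L\|\mu\|_1\le C\|\mu\|_V. \tag{C.1}$$

**Lemma C.1.** *As $t\to\infty$, $\kappa_t\equiv\sup_{\mu\in B}\kappa(\mu Q^t)\to0$.*

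*Proof.* For $x\in\mathbb R_{++}$, let $\xi(x,\zeta)=\sup\{y>0:m(y,\zeta)\le x\}\in[0,\infty]$, with $\sup\emptyset=0$. As $m(\cdot,\zeta)$ is continuous and increasing, $m(y,\zeta)\le x$ if and only if $y\le\xi(x,\zeta)$. Moreover, $m(\xi(x,\zeta),\zeta)=x$ whenever $0<\xi(x,\zeta)<\infty$. By Fubini's theorem,

$$F_{\mu Q}(x)=EF_\mu(\xi(x,z)). \tag{C.2}$$

Hence $\kappa_t\le1$ decreases to a limit $\bar\kappa$. Suppose $\bar\kappa>0$.

Let $S$ be the set of $x\in[0,\infty]$ for which there are $x_n\to x$, $t_n\to\infty$, and $\mu_n\in B$ with

$$|F_{\mu_nQ^{t_n}}(x_n)|\to\bar\kappa. \tag{C.3}$$

The set $S$ is nonempty because $[0,\infty]$ is compact, and closed by a diagonal argument. For $\mu\in B$, the measure $\mu Q^t$ has total mass zero, so (C.1) bounds $|F_{\mu Q^t}(x)|$ both by $C/\inf_{y\le x}\tilde V(y)$ and by $C/\inf_{y>x}\tilde V(y)$. By (3.2), neither $0$ nor $\infty$ belongs to $S$. Thus $S$ is a compact subset of $\mathbb R_{++}$.

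Fix $x\in S$ and sequences as in (C.3). By (C.2) and Fatou's lemma for bounded sequences,
$$\bar\kappa\le E\limsup_{n\to\infty}|F_{\mu_nQ^{t_n-1}}(\xi(x_n,z))|.$$
The limit superior never exceeds $\lim_n\kappa_{t_n-1}=\bar\kappa$, so it equals $\bar\kappa$ for almost every value $\zeta$ of $z$. For such $\zeta$, take a subsequence along which it is attained and $\xi(x_n,\zeta)$ converges to some $\eta\in[0,\infty]$. By definition, $\eta\in S$. So along this subsequence $\xi(x_n,\zeta)$ is eventually in $\mathbb R_{++}$, where $m(\xi(x_n,\zeta),\zeta)=x_n$. In the limit, $m(\eta,\zeta)=x$.

We have shown that for each $x\in S$, almost surely, $x=m(\eta,z)$ for some $\eta\in S$. Apply this to $a=\min S$ and $b=\max S$. Since $a\le\eta\le b$, monotonicity gives $m(a,z)\le a$ and $m(b,z)\ge b$ almost surely. This contradicts (iii). □

**Lemma C.2.** *For each $\epsilon>0$ there is $n$ such that every finite signed measure $\mu$ satisfies*
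$$\|\mu Q\|_1\le2n\,\kappa(\mu)+\epsilon\|\mu\|_V.$$

*Proof.* Choose $0<x_0<x_*<\infty$ so that $\tilde V\ge1/\epsilon$ outside $I=(x_0,x_*]$. By (ii) and uniform continuity on $[x_0,x_*]$, we can split $I$ into intervals $I_i=(x_{i-1},x_i]$, $i=1,\dots,n$, such that $\|Q(y,\cdot)-Q(x_i,\cdot)\|_1\le\epsilon$ for $y\in I_i$. Then
$$\Big\|\mu Q-\sum_{i=1}^n\mu(I_i)Q(x_i,\cdot)\Big\|_1\le\epsilon|\mu|(I)+|\mu|(\mathbb R_{++}\setminus I)\le\epsilon\|\mu\|_V.$$
Since $|\mu(I_i)|\le2\kappa(\mu)$, the claim follows. □

To finish, let $\mu\in B$. Applying (C.1) to $\mu Q^{t+1}$ and Lemma C.2 to $\mu Q^t$ gives
$$\|\mu Q^{t+1+j}\|_V\le\lambda^jC+L(2n\kappa_t+\epsilon C).$$
Choose $j$ large and $\epsilon$ small, which fixes $n$. Then use Lemma C.1 to choose $t$ so that the right-hand side is at most $1/2$. With $N=t+1+j$, the operator $Q^N$ at least halves the $V$-norm of every measure of total mass zero. By (C.1), with $\rho=2^{-1/N}$, every such measure satisfies
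$$\|\mu Q^t\|_V\le2C\rho^t\|\mu\|_V\qquad(t\ge0).$$

Take $\pi$ from Lemma 3.1 and $\mu=\delta_y-\pi$, where $\delta_y$ is the unit mass at $y$. This gives (4.1) with $R=2C(1+\int\tilde V\,d\pi)$. If $\pi'$ is any invariant distribution and $D$ is a Borel set, then $\pi'(D)=\int Q^t(y,D)\,\pi'(dy)\to\pi(D)$ by dominated convergence. Hence $\pi'=\pi$. □

### C.2 Proof of Theorem 4.1

**Lemma C.3.** *Under Assumptions 4.1 and 4.2, $f(x,z)$ has a density $\phi_x$ for each $x>0$, and $x\mapsto\phi_x$ is continuous in $L^1$.*

*Proof.* The map $f(x,\cdot)$ is a diffeomorphism from $\mathbb R_{++}$ onto an open interval $J_x$. It carries any density $\psi$ on $\mathbb R_{++}$ to the density $\psi_x$ that vanishes outside $J_x$ and satisfies
$$\psi_x(f(x,\zeta))=\frac{\psi(\zeta)}{f_2(x,\zeta)}.$$
A change of variables gives $\int|\phi_x-\psi_x|=\int|\phi-\psi|$ for all $x$. Since $\phi$ is an $L^1$ limit of continuous densities, it suffices to prove continuity of $x\mapsto\psi_x$ for continuous $\psi$.

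Let $x_n\to x$ and $y=f(x,\zeta)\in J_x$. For each small $\epsilon>0$, we eventually have $f(x_n,\zeta-\epsilon)<y<f(x_n,\zeta+\epsilon)$. So for large $n$, $y=f(x_n,\zeta_n)$ with $\zeta_n\to\zeta$. Hence $\psi_{x_n}\to\psi_x$ pointwise on $J_x$, and dominated convergence gives
$$\int|\psi_{x_n}-\psi_x|=2\int(\psi_x-\psi_{x_n})_+\to0.\qquad\square$$

We now check the hypotheses of Lemma 4.1. By Theorem 2.1, $m(\cdot,\zeta)$ is continuous and increasing. Condition (i) is Theorem 3.1. Condition (ii) follows from Lemma C.3 and continuity of $k$.

For (iii), suppose that $a\le b$, and that $m(a,z)\le a$ and $m(b,z)\ge b$ almost surely. Since $m(a,z)$ has a density, $m(a,z)<a$ almost surely. As $v'$ is strictly decreasing, $A(a)>1\ge A(b)$ almost surely. By (B.1), $\Gamma(a)$ is not almost surely zero, and
$$1=E[\Gamma(a)A(a)]>E\Gamma(a)\ge E\Gamma(b)\ge E[\Gamma(b)A(b)]=1,$$
a contradiction.

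Lemma 4.1 therefore applies. Every $Q(y,\cdot)$ has a density, so $Q^t(y_0,\cdot)$ for $t\ge1$ and $\pi=\pi Q$ have densities too. Part (i) of the theorem is Theorem 3.1, part (ii) is the uniqueness of $\pi$, and part (iii) is (4.1). □

## References

Barles, G., Souganidis, P.E., 1991. Convergence of approximation schemes for fully nonlinear second order equations. Asymptotic Analysis 4, 271–283.

Benveniste, L.M., Scheinkman, J.A., 1979. On the differentiability of the value function in dynamic models of economics. Econometrica 47, 727–732.

Brock, W.A., Mirman, L.J., 1972. Optimal economic growth and uncertainty: the discounted case. Journal of Economic Theory 4, 479–513.

Deroin, B., Kleptsyn, V., Navas, A., 2007. Sur la dynamique unidimensionnelle en régularité intermédiaire. Acta Mathematica 199, 199–262.

Dubins, L.E., Freedman, D.A., 1966. Invariant probabilities for certain Markov processes. Annals of Mathematical Statistics 37, 837–848.

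Guibourg, D., Hervé, L., Ledoux, J., 2011. Quasi-compactness of Markov kernels on weighted-supremum spaces and geometrical ergodicity. arXiv:1110.3240.

Hairer, M., Mattingly, J.C., 2011. Yet another look at Harris' ergodic theorem for Markov chains. In: Seminar on Stochastic Analysis, Random Fields and Applications VI. Birkhäuser, Basel, 109–117.

Hopenhayn, H.A., Prescott, E.C., 1992. Stochastic monotonicity and stationary distributions for dynamic economies. Econometrica 60, 1387–1406.

Kamihigashi, T., 2007. Stochastic optimal growth with bounded or unbounded utility and with bounded or unbounded shocks. Journal of Mathematical Economics 43, 477–500. Version of May 29, 2006: RIEB Discussion Paper 189, Kobe University.

Kamihigashi, T., Ma, Q., Stachurski, J., 2026. Monotone mixing and distribution dynamics. arXiv:2609.33900.

Kamihigashi, T., Stachurski, J., 2014. Stochastic stability in monotone economies. Theoretical Economics 9, 383–407.

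Kamihigashi, T., Stachurski, J., 2026. Stationary distributions in monotone Markov models: theory and applications. arXiv:2604.03979.

Meyn, S.P., Tweedie, R.L., 1996. Markov Chains and Stochastic Stability. Springer, London.

Nishimura, K., Stachurski, J., 2005. Stability of stochastic optimal growth models: a new approach. Journal of Economic Theory 122, 100–118.

Stachurski, J., 2002. Stochastic optimal growth with unbounded shock. Journal of Economic Theory 106, 40–65.

Zhang, Y., 2007. Stochastic optimal growth with a non-compact state space. Journal of Mathematical Economics 43, 115–129.
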